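# A Short Proof of the Greedy 1/3-Approximation for *k*-Submodular Maximization (*k* ≥ 2) Under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Sun, and Li proved that the deterministic greedy algorithm is a 1/3-approximation for maximizing a possibly non-monotone $k$-submodular function $f$, with $k\ge 2$ and $f(\varnothing)=0$, under a matroid constraint. We give a short proof of this theorem directly from the definitions. Any feasible solution can be recovered from the greedy output by at most two joins per iteration, and each join raises $f$ by at most the gain of that iteration. No basis exchange or maximal optimal solution is needed. For the same functions and any positive integer $p$, the argument gives the ratio $1/(p+2)$ on $p$-systems.

**Key words:** *k*-submodular; matroid constraint; greedy algorithm; deterministic algorithm; *p*-system

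## 1 Introduction

A $k$-submodular function evaluates a choice of elements together with one of $k$ positions for each chosen element. Throughout, $k\ge2$. For nonnegative functions without constraints, Ward and Živný [3] proved a deterministic ratio of $1/3$, and Iwata et al. [4] a randomized ratio of $1/2$. Under a total size constraint, Ohsaka and Yoshida [5] obtained $1/2$ in the monotone case, and Nguyen and Thai [6] obtained $1/3$ in the non-monotone case. Under a matroid constraint, Sakaue [7] showed that the greedy algorithm achieves $1/2$ for monotone functions. Liu, Sun, and Li [1, Theorem 2], following their conference paper [2], showed that it achieves $1/3$ without monotonicity, and Niu et al. [8] analyzed a faster threshold version. Recently, Chen et al. [9], Aggarwal [10], and Wang et al. [11] reached larger ratios, up to $0.48$, with different, randomized algorithms.

This paper concerns the proof of the deterministic $1/3$ theorem. The simplest earlier argument known to us is the one in Refs. [1, 8], which adapts that of Ref. [7]. It extends an optimal solution to a basis and exchanges the greedy elements into it one at a time, preserving independence. Each loss is then estimated by combining orthant submodularity with pairwise monotonicity. Our contributions are the following.

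- We prove the theorem, with the same algorithm, ratio, and complexity, from one inequality and one identity. The inequality is a single instance of the definition of $k$-submodularity. The identity expresses any feasible solution as an iterated join of the output with pairs that the algorithm examined.
- The intermediate solutions in our proof need not be feasible, so the proof also applies to $p$-systems for integers $p\ge1$. For $f(\varnothing)=0$, it gives the ratio $1/(p+2)$, or $1/(p+1)$ if $f$ is monotone.

Two ideas are borrowed. Charging the changes along a path between two solutions to the greedy gains comes from Refs. [3, 4]. Assigning the elements of an optimal solution to the iterations in reverse order is used by Calinescu et al. [12] in their proof of the greedy bound of Fisher et al. [13] for monotone submodular functions.

Section 2 fixes the definitions. Section 3 contains the proof and compares it with the earlier one. Section 4 treats $p$-systems, and Section 5 concludes.

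## 2 Preliminary

Let $V$ be a finite set and $[k]=\{1,\dots,k\}$. We regard a tuple of $k$ disjoint subsets of $V$ as a set $\boldsymbol X$ of *pairs* $(e,i)\in V\times[k]$ in which no element $e$ occurs twice. Such a set is called a *solution*, and $(k+1)^V$ is the set of all solutions. The *support* $\operatorname{supp}(\boldsymbol X)$ is the set of elements occurring in $\boldsymbol X$.

The *meet* $\boldsymbol X\sqcap\boldsymbol Y$ is $\boldsymbol X\cap\boldsymbol Y$. The *join* $\boldsymbol X\sqcup\boldsymbol Y$ is obtained from $\boldsymbol X\cup\boldsymbol Y$ by discarding both pairs of every element that occurs in two different positions.

**Definition 1** A function $f:(k+1)^V\to\mathbf R$ is *$k$-submodular* if, for all solutions $\boldsymbol X$ and $\boldsymbol Y$,
$$f(\boldsymbol X)+f(\boldsymbol Y)\ge f(\boldsymbol X\sqcap\boldsymbol Y)+f(\boldsymbol X\sqcup\boldsymbol Y).$$

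For a pair $z=(e,i)$, write $\boldsymbol X\sqcup z$ for $\boldsymbol X\sqcup\{z\}$. This operation **inserts** $z$ if $e$ does not occur in $\boldsymbol X$, and it **deletes** $e$ if $e$ occurs in a position other than $i$.

**Definition 2** A *matroid* $(V,\mathcal F)$ is given by a family $\mathcal F\subseteq2^V$ of *independent sets* such that:

(M1) $\varnothing\in\mathcal F$;

(M2) every subset of an independent set is independent;

(M3) if $A,B\in\mathcal F$ and $|B|>|A|$, then $A\cup\{e\}\in\mathcal F$ for some $e\in B\setminus A$.

The *rank* $r$ is the largest size of an independent set, and a *basis* is an independent set of that size.

A solution is *feasible* if its support is independent. The problem is to maximize a $k$-submodular function $f$ with $f(\varnothing)=0$ over the feasible solutions. The function is *monotone* if $\boldsymbol X\subseteq\boldsymbol Y$ implies $f(\boldsymbol X)\le f(\boldsymbol Y)$. We do not assume this, and we use the name nMkSfM from Ref. [1] for the problem. Let $a$ be the cost of an independence test and $b$ the cost of an evaluation of $f$.

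## 3 Main Result for nMkSfM

### 3.1 Deterministic algorithm and its analysis

Algorithm 1 is the greedy algorithm of Ref. [1]. A pair $(e,i)$ is a *candidate in iteration $j$* if $e\notin\operatorname{supp}(\boldsymbol S^{j-1})$ and $\operatorname{supp}(\boldsymbol S^{j-1})\cup\{e\}\in\mathcal F$. By (M3), a candidate exists for every $j\le r$.

> **Algorithm 1 Greedy algorithm**
>
> **Require:** $k$-submodular function $f$ and matroid $(V,\mathcal F)$ of rank $r$
>
> **Ensure:** Feasible solution $\boldsymbol S$
>
> 1. $\boldsymbol S^0\leftarrow\varnothing$.
> 2. For $j=1,\dots,r$, choose a candidate $x_j$ maximizing $f(\boldsymbol S^{j-1}\cup\{x_j\})$, breaking ties arbitrarily, and set $\boldsymbol S^j\leftarrow\boldsymbol S^{j-1}\cup\{x_j\}$.
> 3. Return $\boldsymbol S=\boldsymbol S^r$.

Let $g_j=f(\boldsymbol S^j)-f(\boldsymbol S^{j-1})$, so that $g_1+\dots+g_r=f(\boldsymbol S)$.

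**Lemma 1** Let $z$ be a candidate in iteration $j$. Every solution $\boldsymbol X\supseteq\boldsymbol S^{j-1}$ with $z\notin\boldsymbol X$, feasible or not, satisfies
$$f(\boldsymbol X\sqcup z)-f(\boldsymbol X)\le g_j .$$

**Proof** The solutions $\boldsymbol X$ and $\boldsymbol S^{j-1}\cup\{z\}$ have meet $\boldsymbol S^{j-1}$ and join $\boldsymbol X\sqcup z$. Definition 1 and the greedy choice give
$$f(\boldsymbol X\sqcup z)-f(\boldsymbol X)\le f(\boldsymbol S^{j-1}\cup\{z\})-f(\boldsymbol S^{j-1})\le g_j.\qquad\blacksquare$$

**Theorem 1 (Liu, Sun, and Li [1])** Let $k\ge2$, let $f$ be $k$-submodular with $f(\varnothing)=0$, and let $(V,\mathcal F)$ be a matroid of rank $r$. Algorithm 1 has complexity $O(|V|r(a+kb))$, and its output satisfies $f(\boldsymbol S)\ge f(\boldsymbol O)/3$ for every feasible solution $\boldsymbol O$.

**Proof** Each of the $r$ iterations makes at most $|V|$ independence tests and $k|V|$ evaluations, which gives the complexity.

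Let $\bar x_j$ be $x_j$ with its position changed to any other one. It is also a candidate in iteration $j$. Lemma 1 with $\boldsymbol X=\boldsymbol S^j$ and $z=\bar x_j$ reads $-g_j\le g_j$, so $g_j\ge0$.

Let $m=|\boldsymbol O|\le r$. Name the pairs of $\boldsymbol O$ as $y_m,\dots,y_1$, in this order, so that $y_j$ is a candidate in iteration $j$. This is possible by (M3): when $j$ pairs remain unnamed, their support is an independent set of size $j$, while $|\boldsymbol S^{j-1}|=j-1$.

Evaluating from left to right, and omitting $y_j$ for $j>m$, we have
$$\boldsymbol O=\boldsymbol S\sqcup\bar x_r\sqcup y_r\sqcup\bar x_{r-1}\sqcup y_{r-1}\sqcup\dots\sqcup\bar x_1\sqcup y_1. \tag{1}$$
Indeed, on reaching $\bar x_j$ the current solution is $\boldsymbol S^j\cup\{y_l:j<l\le m\}$. The join with $\bar x_j$ deletes $x_j$. The join with $y_j$ then inserts $y_j$, whose element occurs neither in $\boldsymbol S^{j-1}$ nor in another pair of $\boldsymbol O$.

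Each of these joins acts on a solution that contains $\boldsymbol S^{j-1}$ but not the pair being joined. By Lemma 1, it raises $f$ by at most $g_j$. Since $g_j\ge 0$,
$$f(\boldsymbol O)\le f(\boldsymbol S)+2\sum_{j=1}^r g_j=3f(\boldsymbol S).\qquad\blacksquare$$

**Remark** The condition $k\ge2$ is implicit in Ref. [1], whose proof also chooses a second position. It cannot be dropped. For $k=1$, let $|V|=2$ and $\mathcal F=2^V$, and let $f$ be $1$ on singletons and $0$ otherwise. Algorithm 1 then returns the value $0$.

### 3.2 Comparison with the earlier proof

Both proofs charge $2g_j$ to iteration $j$. The proof above dispenses with three parts of the argument in Refs. [1, 8].

**Basis exchange.** The earlier argument moves from $\boldsymbol O$ to $\boldsymbol S$. It keeps every intermediate solution feasible, so that the next pair removed is a candidate. This takes an exchange lemma [1, Lemma 1] and a case distinction on whether the greedy element is already present. In Eq. (1), feasibility of the intermediate solutions plays no role, and each $y_j$ comes from one use of (M3). An element common to $\boldsymbol S$ and $\boldsymbol O$ is deleted and later inserted like any other.

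**Maximal optimal solutions.** For the exchanges to run between bases and end at $\boldsymbol S$, one first proves that some optimal solution has size $r$ [1, Lemma 2]. Equation (1) holds for every feasible $\boldsymbol O$.

**Orthant submodularity and pairwise monotonicity.** The earlier estimate for one iteration introduces a half-step solution and combines two uses of the first property with one use of the second. The deletion case of Lemma 1 is known through such a chain; see also Xiao et al. [14, proof of Lemma 5]. Once deleting $x_j$ is written as a join with the rejected candidate $\bar x_j$, deletion and insertion are covered by the same instance of Definition 1.

## 4 Extension to *p*-Systems

For a positive integer $p$, a *$p$-system* is defined as in Definition 2, with $|B|>|A|$ in (M3) replaced by $|B|>p|A|$. Equivalently, the maximal independent subsets of any set differ in size by a factor of at most $p$. Basis exchange can fail in such a system, but the proof of Theorem 1 still applies. We run Algorithm 1 until no candidate remains, and let $r$ be the number of iterations.

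**Corollary 1** Let $k\ge2$, let $f$ be $k$-submodular with $f(\varnothing)=0$, and let $(V,\mathcal F)$ be a $p$-system for a positive integer $p$. Then $f(\boldsymbol O)\le(p+2)f(\boldsymbol S)$ for every feasible $\boldsymbol O$. If $f$ is monotone, then $f(\boldsymbol O)\le(p+1)f(\boldsymbol S)$.

**Proof** Since $\boldsymbol S$ cannot be extended, $m=|\boldsymbol O|\le pr$. Name the pairs of $\boldsymbol O$ as $y_m,\dots,y_1$ so that $y_l$ is a candidate in iteration $j=\lceil l/p\rceil$. This is possible because $l>p(j-1)$ pairs remain when $y_l$ is chosen.

In Eq. (1), follow $\bar x_j$ by the at most $p$ pairs assigned to iteration $j$. As before, the result is $\boldsymbol O$, and each of these joins raises $f$ by at most $g_j$, where $g_j\ge0$. Hence $f(\boldsymbol O)\le f(\boldsymbol S)+(p+1)\sum_j g_j$. If $f$ is monotone, the deletions do not raise $f$, so $p+1$ can be replaced by $p$. ∎

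**Remark** The constant $p+2$, and hence the constant $3$ in Theorem 1, is best possible for this algorithm. The following instance is modeled on the unconstrained tight example of Ref. [3]. Let $V=\{u,v,w,c_1,\dots,c_p\}$, and call a set independent unless it contains both $u$ and some $c_l$. This is a $p$-system. Put
$$f(\boldsymbol X)=\begin{cases}|\operatorname{supp}(\boldsymbol X)\setminus\{v,w\}|,&\text{if }(u,1)\in\boldsymbol X;\\ |\boldsymbol X|,&\text{otherwise.}\end{cases}$$
The gain from inserting a given pair never increases as $\boldsymbol X$ grows, and the gains of two distinct positions of one element have a nonnegative sum. For nonnegative functions and $k\ge2$, these two properties characterize $k$-submodularity [3]. The algorithm may choose $(u,1)$ first and finish with value $1$, whereas any solution supported on $V\setminus\{u\}$ is feasible and has value $p+2$.

## 5 Conclusion

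For $k\ge2$ and $f(\varnothing)=0$, the greedy $1/3$ guarantee under a matroid constraint follows from undoing the greedy run by joins. Each iteration accounts for one deletion and at most one insertion, and the defining inequality bounds both by the gain of that iteration. Allowing $p$ insertions per iteration gives the tight greedy ratio $1/(p+2)$ on $p$-systems. The randomized and streaming algorithms of Ref. [1] are separate results and are not considered here.
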